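# Critical Constants for Fixed Points of $k$-Nonspreading Multivalued Mappings

Claude

*Autonomous unpublished manuscript*

We study the constants $k$ for which every $k$-nonspreading multivalued self-mapping of a closed convex set in a Hilbert space has a fixed point. On a compact convex set, a mapping with compact convex values has a fixed point whenever $k\le 1/2+10^{-6}$. The bound is independent of the dimension, and no semicontinuity or endpoint condition is assumed. All infinite-dimensional compact convex sets have the same critical constant for such mappings, and it lies strictly between $1/2$ and $1$. On compact convex sets of dimension at least two, the critical constant is exactly $1$ for single-valued mappings and exactly $1/2$ for arbitrary compact values. On noncompact closed convex sets, all three constants equal $1/2$.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. In 2008, Kohsaka and Takahashi [1] introduced nonspreading mappings in connection with resolvents of monotone operators. In a Hilbert space, these are the mappings $S:C\to C$ with

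$$2\|Sx-Sy\|^2\le\|Sx-y\|^2+\|x-Sy\|^2,\quad\forall x,y\in C.\tag{1}$$

Although $S$ may be discontinuous, they proved that it has a fixed point as soon as one orbit is bounded. Later, Kurokawa and Takahashi [2] studied the means of the orbits, and Suzuki [3] derived asymptotic regularity from inequalities of this type; see also [4].

In 2016, Suantai et al. [5] considered *$k$-nonspreading multivalued mappings*, which satisfy

$$\mathscr H(Tx,Ty)^2\le k\left(d(y,Tx)^2+d(x,Ty)^2\right),\quad\forall x,y\in C,\tag{2}$$

where $\mathscr H$ is the Hausdorff metric. Kaewyong et al. [6] then combined such a mapping with forward-backward splitting in a hybrid algorithm for the set $\mathrm{Fix}(T)\cap(A+B)^{-1}(0)$. The definition in [6] allows every $k>0$. However, the demiclosedness lemma used there needs $k\le1/2$, and the convergence theorem takes $k=1/2$ and assumes that a solution exists. This suggests the following question.

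*Is $1/2$ the largest constant for which (2) forces a fixed point?*

A question of the same kind for uniformly Lipschitzian mappings is answered in the recent preprints [7, 8]. For (2) with $k>1/2$, we know of no earlier existence theorem. In this range $T$ need not be quasi-nonexpansive, and Kakutani's theorem does not apply because the graph of $T$ need not be closed.

In this paper, we show that the answer depends on the values of $T$. Call the supremum of the constants that force a fixed point the *critical constant*. If $C$ has more than one point, the critical constants are as follows (Theorem 10).

| Domain $C$ | Single-valued | Compact convex values | Compact values |
|---|---|---|---|
| compact, of dimension $1$ | $1$ | $1$ | $1$ |
| compact, of dimension $n$, $2\le n\le\infty$ | $1$ | $\kappa_n$ | $1/2$ |
| not compact | $1/2$ | $1/2$ | $1/2$ |

Here $\kappa_n$ depends only on $n$, and

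$$\kappa_2=1,\qquad\kappa_{16}<1,\qquad\frac12+10^{-6}\le\kappa_\infty=\inf_{n<\infty}\kappa_n\le\frac{46}{49}.\tag{3}$$

Thus convex values have a critical constant of their own. We do not determine its exact value.

The main result is the lower bound in (3). Like the known theorems for discontinuous mappings [9–11], its proof rests on the fact that nearby displacements cannot all point into an open half-space at every point of a compact convex set. Applied to the nearest point of $Tx$, this idea gives the bound $\min\{1,\frac12(1+1/n)^2\}$, which tends to $1/2$. We remove the dependence on $n$ by averaging nearest points along whole orbits of sets.

## 2. Preliminaries

We write $K(C)$ for the family of nonempty compact subsets of $C$ and $KC(C)$ for its convex members. Under $\mathscr H$, both families are complete, and both are compact if $C$ is compact. A point $x$ is a *fixed point* of $T:C\to K(C)$ if $x\in Tx$. The dimension of $C$ is that of its affine hull. The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive and satisfies

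$$\langle x-P_Kx,\,z-P_Kx\rangle\le0,\quad\forall z\in K.\tag{4}$$

A $k$-nonspreading mapping is also $k'$-nonspreading for every $k'\ge k$. We denote by $k_{\rm cp}(C)$ the supremum of all $k>0$ such that every $k$-nonspreading $T:C\to K(C)$ has a fixed point. The constants $k_{\rm cv}(C)$ and $k_{\rm s}(C)$ are defined in the same way for mappings into $KC(C)$ and for single-valued mappings. Clearly,

$$k_{\rm cp}(C)\le k_{\rm cv}(C)\le k_{\rm s}(C).\tag{5}$$

*Remark 1.* Inequality (2) is invariant under similarities. Let $C'\subset C$ be closed and convex, and let $T:C'\to K(C')$ be $k$-nonspreading. Then $T\circ P_{C'}$ is $k$-nonspreading on $C$, because $d(P_{C'}x,K)\le d(x,K)$ for $K\subset C'$, and it has the same fixed points as $T$. Hence a fixed-point-free example on one compact convex set of finite dimension $n$ transfers to every closed convex set of dimension at least $n$.

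For a $k$-nonspreading mapping $T$, let $\Gamma$ be the closure of $\{(x,Tx):x\in C\}$ in $C\times K(C)$. By continuity,

$$\mathscr H(K,L)^2\le k\left(d(y,K)^2+d(x,L)^2\right),\quad\forall(x,K),(y,L)\in\Gamma.\tag{6}$$

If $T$ has convex values, then $\Gamma\subset C\times KC(C)$. An *orbit from $x$* is a sequence $(x_{i-1},K_i)\in\Gamma$, $i\ge1$, with $x_0=x$ and $x_i\in K_i$ for all $i\ge1$. Every point of $C$ starts an orbit.

**Lemma 2.** *Let $T:C\to K(C)$ be $k$-nonspreading with $k<1$, and put $\alpha=\sqrt{k/(1-k)}$ and $\beta=\sqrt k/(1-\sqrt k)$. Then*

$$\mathscr H(K,Ty)\le\alpha\,d(y,K)+\beta\,d(x,K),\quad\forall(x,K)\in\Gamma,\ y\in C.\tag{7}$$

*In particular, if $(x,K)\in\Gamma$ and $x\in K$, then $x\in Tx$.*

*Proof.* Let $h=\mathscr H(K,Ty)$, $s=d(y,K)$, and $\eta=d(x,K)$. By (6), $h^2\le k(s^2+(\eta+h)^2)$. Solving this quadratic inequality gives

$$h\le\frac{k\eta+\sqrt{k\eta^2+k(1-k)s^2}}{1-k}\le\alpha s+\beta\eta.$$

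For the last assertion, take $y=x$. □

**Lemma 3.** *Let $K,L\in KC(H)$, $a=P_K0$, and $b=P_L0$. Then*

$$d(a+b,L)^2+\|b\|^2\le\mathscr H(K,L)^2+2\langle a,b\rangle.\tag{8}$$

*Proof.* Let $z=P_La$. Then $\|z-a\|\le\mathscr H(K,L)$, and $\langle z,b\rangle\ge\|b\|^2$ by (4). Therefore,

$$\|z-a-b\|^2=\|z-a\|^2-2\langle z,b\rangle+2\langle a,b\rangle+\|b\|^2\le\mathscr H(K,L)^2+2\langle a,b\rangle-\|b\|^2.\qquad\square$$

The next lemma is a weighted version, for sets, of the two-index recursion used by Suzuki [3]; compare [4, Lemmas 2.5 and 4.6]. The weights allow $k$ to exceed $1/2$.

**Lemma 4.** *Let $C$ be bounded and $T:C\to K(C)$ be $k$-nonspreading. Let $p,\theta\in(0,1)$ and $q=1-p$ satisfy $k(\theta+q/\theta)\le1$. Then every orbit from $x$ satisfies*

$$\sum_{i\ge1}pq^{i-1}d(x_{i-1},K_i)^2\le p\sum_{i\ge1}\theta^{i-1}d(x,K_i)^2.\tag{9}$$

*Proof.* For $l\ge0$, put $R_l=\sum_{i\ge1}pq^{i-1}\mathscr H(K_i,K_{i+l})^2$. These numbers are bounded, and $R_0=0$. For $l\ge1$, (6) gives

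$$\mathscr H(K_i,K_{i+l})^2\le k\left(\mathscr H(K_i,K_{i+l-1})^2+d(x_{i-1},K_{i+l})^2\right).$$

The last distance equals $d(x,K_{l+1})$ if $i=1$, and it is at most $\mathscr H(K_{i-1},K_{i+l})$ if $i\ge2$. Hence

$$R_l\le k\left(R_{l-1}+qR_{l+1}+p\,d(x,K_{l+1})^2\right).$$

Multiply by $\theta^l$ and sum over $l\ge1$. With $R=\sum_{l\ge1}\theta^lR_l<\infty$, we get

$$R\le k\Big(\theta+\frac q\theta\Big)R-kqR_1+kp\sum_{l\ge1}\theta^ld(x,K_{l+1})^2.$$

Thus $qR_1\le p\sum_{l\ge1}\theta^ld(x,K_{l+1})^2$. The left side of (9) is at most $p\,d(x,K_1)^2+qR_1$, so (9) follows. □

The following convexification argument is standard for discontinuous mappings; compare [9–11].

**Lemma 5.** *Let $C$ be compact, and let $Z\subset C\times C$ be closed, with $Z(x)=\{z:(x,z)\in Z\}\ne\emptyset$ for all $x\in C$. Then there exist $x\in C$ and $z,z'\in Z(x)$ with $\langle z-x,z'-x\rangle\le0$. If $C$ has finite dimension $n\ge1$, they can be chosen so that*

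$$\langle z-x,z'-x\rangle\le-\frac1n\|z-x\|\,\|z'-x\|.\tag{10}$$

*Proof.* By compactness, $Z$ is upper semicontinuous, and so is $x\mapsto\overline{\rm co}\,Z(x)$. By the Kakutani–Bohnenblust–Karlin theorem [12], an upper semicontinuous self-mapping of a compact convex subset of a Banach space with nonempty closed convex values has a fixed point. Hence $x\in\overline{\rm co}\,Z(x)$ for some $x$. For any $z\in Z(x)$, the minimum of $\langle z-x,\cdot-x\rangle$ on the compact set $Z(x)$ is therefore nonpositive.

Now let $\dim C=n$. If $x\in Z(x)$, take $z=z'=x$. Otherwise, Carathéodory's theorem gives a relation $\sum_i\mu_iu_i=0$, with $\mu_i>0$, among at most $n+1$ unit vectors $u_i=(z_i-x)/\|z_i-x\|$, where $z_i\in Z(x)$. Let $\mu_1$ be the largest coefficient. Since $\sum_{i\ne1}\mu_i\langle u_1,u_i\rangle=-\mu_1$, some $i$ has $\langle u_1,u_i\rangle\le-1/n$. □

For noncompact domains we use two known results. The first is a special case of Ćirić's theorem.

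**Lemma 6** (see [13]). *Let $(X,\varrho)$ be a nonempty complete metric space and $0\le c<1$. If $S:X\to X$ satisfies $\varrho(Su,Sv)\le c\max\{\varrho(u,Sv),\varrho(v,Su)\}$ for all $u,v\in X$, then $S$ has a fixed point.*

**Lemma 7** (see [14]). *Every noncompact closed convex subset of a normed space admits a Lipschitz self-mapping without fixed points.*

## 3. Main Results

**Theorem 8.** *Let $C$ be a nonempty compact convex subset of a real Hilbert space, and let $T:C\to KC(C)$ be $k$-nonspreading with $k\le\frac12+10^{-6}$. Then $T$ has a fixed point.*

*Proof.* We may assume that $k=\frac12+10^{-6}$. Put

$$p=\frac1{2500},\qquad q=1-p,\qquad\theta=\frac{59}{60},\qquad\delta=\frac{2k-1}{1-2kq}.$$

Then $1-2kq>0.00039$ and $\theta+q/\theta=2+((1-\theta)^2-p)/\theta<2-10^{-4}$. With $\alpha,\beta$ as in Lemma 2, we have

$$k\Big(\theta+\frac q\theta\Big)<1,\quad\theta<q,\quad\delta<0.006,\quad\frac p{1-\theta}=0.024,\quad\alpha<1.01,\quad\beta<2.42.\tag{11}$$

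The orbits form a closed subset of the compact space $\Gamma^{\mathbb N}$. To an orbit from $x$, assign the pair

$$\Big(x,\ \sum_{i\ge1}pq^{i-1}P_{K_i}x\Big)\in C\times C.$$

The mapping $(x,K)\mapsto P_Kx$ is continuous on $C\times KC(C)$, and the series converges uniformly. So these pairs form a compact set $Z$ with nonempty sections. Let $x$ be the point given by Lemma 5, and translate so that $x=0$.

We obtain two orbits $(x_{i-1},K_i)$ and $(y_{j-1},L_j)$ from $0$ with the following property. Put $a_i=P_{K_i}0$ and $b_j=P_{L_j}0$. Let $I,J$ be independent random indices, each taking the value $i\ge1$ with probability $pq^{i-1}$. Then

$$\mathbb E\langle a_I,b_J\rangle=\langle\mathbb Ea_I,\mathbb Eb_J\rangle\le0.\tag{12}$$

Define

$$M=\mathbb E\left(\|a_I\|^2+\|b_J\|^2\right),\qquad G=\mathbb E\,\mathscr H(K_I,L_J)^2.$$

We prove in four steps that $M=0$.

*Step I.* We claim that $2G\le(1+\delta)M$.

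The distance $d(x_{i-1},L_j)$ equals $\|b_j\|$ if $i=1$, and it is at most $\mathscr H(K_{i-1},L_j)$ if $i\ge2$. This and the symmetric observation give

$$\mathbb E\,d(x_{I-1},L_J)^2\le p\,\mathbb E\|b_J\|^2+qG,\qquad\mathbb E\,d(y_{J-1},K_I)^2\le p\,\mathbb E\|a_I\|^2+qG.$$

By (6), $G\le k(pM+2qG)$. Therefore,

$$2G\le\frac{2kp}{1-2kq}M=(1+\delta)M.\tag{13}$$

*Step II.* We show that, on average, $K_I$ and $L_J$ almost meet and have almost the same distance from $0$.

Put $c_{ij}=P_C(a_i+b_j)$. Projecting onto $C$ does not increase distances to subsets of $C$. Apply Lemma 3 to $(K_I,L_J)$ and to $(L_J,K_I)$, add, and take expectations. By (12) and (13),

$$\mathbb E\left(d(c_{IJ},K_I)^2+d(c_{IJ},L_J)^2\right)\le2G-M\le\delta M.\tag{14}$$

In particular, $G\ge M/2$. Lemma 3 also gives

$$\max\{\|a_i\|^2,\|b_j\|^2\}\le\mathscr H(K_i,L_j)^2+2\langle a_i,b_j\rangle.$$

Since $|s-t|=2\max\{s,t\}-s-t$, it follows that

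$$\mathbb E\left|\|a_I\|^2-\|b_J\|^2\right|\le2G-M\le\delta M.\tag{15}$$

*Step III.* We show that the residuals $\eta_i=d(x_{i-1},K_i)$ and $\eta'_j=d(y_{j-1},L_j)$ are small on average.

Write $t_+=\max\{t,0\}$. For each fixed $i$,

$$\|a_i\|^2\le\mathbb E\|b_J\|^2+\mathbb E\left(\|a_i\|^2-\|b_J\|^2\right)_+.$$

Lemma 4 and the inequality $\theta<q$ now yield

$$\mathbb E\,\eta_I^2\le p\sum_{i\ge1}\theta^{i-1}\|a_i\|^2\le\frac p{1-\theta}\,\mathbb E\|b_J\|^2+\mathbb E\left(\|a_I\|^2-\|b_J\|^2\right)_+.$$

Adding the symmetric estimate and using (11) and (15), we obtain

$$\mathbb E\left(\eta_I^2+(\eta'_J)^2\right)\le\Big(\frac p{1-\theta}+\delta\Big)M\le0.03\,M.\tag{16}$$

*Step IV.* We compare both $K_i$ and $L_j$ with the value $Tc_{ij}$.

By the triangle inequality and Lemma 2,

$$\mathscr H(K_i,L_j)\le\alpha\left(d(c_{ij},K_i)+d(c_{ij},L_j)\right)+\beta\left(\eta_i+\eta'_j\right).$$

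Minkowski's inequality, together with (11), (14), and (16), gives

$$\frac12\sqrt{2M}\le\sqrt G\le\left(1.01\sqrt{0.006}+2.42\sqrt{0.03}\right)\sqrt{2M}\le0.498\sqrt{2M}.$$

Hence $M=0$, and so $a_1=0$. Thus $(0,K_1)\in\Gamma$ and $0\in K_1$. By Lemma 2, $0\in T0$. □

For some classes of values, larger constants follow from a single step of the orbit. We collect these cases together with the lower bounds for nonconvex values, which are short consequences of Lemmas 4 and 6.

**Theorem 9.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space, and let $T:C\to K(C)$ be $k$-nonspreading. Then $T$ has a fixed point under each of the following conditions:*

(a) *$C$ is compact, $T$ is single-valued, and $k<1$;*

(b) *$C$ is a compact segment and $k<1$;*

(c) *$C$ is compact of finite dimension $n\ge1$, $T$ has convex values, and $k<\min\{1,\frac12(1+1/n)^2\}$;*

(d) *$C$ is compact and $k\le1/2$;*

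(e) *$k<1/2$.*

*Proof.* (a) Lemma 5, applied to the closure of the graph, gives $(x,\{x+u\}),(x,\{x+v\})\in\Gamma$ with $\langle u,v\rangle\le0$. By (6),

$$\|u\|^2+\|v\|^2\le\|u-v\|^2\le k\left(\|u\|^2+\|v\|^2\right).$$

So $u=0$, and Lemma 2 applies.

(b) Identify $C$ with an interval. The selection $f(x)=\max Tx$ satisfies $|f(x)-f(y)|\le\mathscr H(Tx,Ty)$ and $d(x,Ty)\le|x-f(y)|$. It is therefore $k$-nonspreading, and (a) applies.

(c) Apply Lemma 5 to $Z=\{(x,P_Kx):(x,K)\in\Gamma\}$. After a translation, we obtain $(0,K),(0,L)\in\Gamma$ such that $a=P_K0$ and $b=P_L0$ satisfy $\|b\|\le\|a\|$ and $\langle a,b\rangle\le-\|a\|\|b\|/n$.

Suppose that $a\ne0$, and put $t=\|b\|/\|a\|$. Since $K\subset\{z:\langle z,a\rangle\ge\|a\|^2\}$, we have

$$\mathscr H(K,L)\ge d(b,K)\ge\|a\|(1+t/n).$$

Then (6) gives $1+t/n-\sqrt{k(1+t^2)}\le0$. This is impossible, because the left side is concave in $t\in[0,1]$ and positive at both endpoints. So $a=0$, and Lemma 2 applies.

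(d) For any $p\in(0,1)$, the number $\theta=1-\sqrt p$ satisfies $\theta+q/\theta=2$. By Lemma 4, the minimum of $d(x,K)^2$ on the compact set $\Gamma$ is at most $\sqrt p\,(\operatorname{diam}C)^2$. Hence this minimum is zero, and Lemma 2 applies.

(e) Choose a point $s(K)$ in each $K\in K(C)$, and define $SK=T(s(K))$. By (2),

$$\mathscr H(SK,SL)\le\sqrt{2k}\,\max\{\mathscr H(K,SL),\mathscr H(L,SK)\}.$$

Lemma 6 gives $K$ with $SK=K$, and then $s(K)\in T(s(K))$. □

## 4. Examples and Analysis of the Critical Constants

In this section, we construct the fixed-point-free mappings that give the upper bounds. The first example shows that Theorem 8 fails for every $k>1/2$ if convex values are replaced by finite or connected values.

**Example 1.** *For every $k>1/2$, the closed disk admits a fixed-point-free $k$-nonspreading mapping with finite values. A compact convex subset of $\mathbb R^4$ admits one whose values are smooth simple closed curves.*

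Let $r\in\{1,2\}$, and let $C\subset\mathbb C^r$ be the product of $r$ closed unit disks. Fix an integer $m\ge2$. Put $\nu=m$ if $r=1$ and $\nu=(m,1)$ if $r=2$. For $s\in\mathbb R$, let $[s]=d(s,2\pi\mathbb Z)$ and

$$L(s)=\left\{(e^{\mathrm it_l})_{l\le r}:\ t\in\mathbb R^r,\ \langle\nu,t\rangle\equiv s\pmod{2\pi}\right\}.$$

This set has $m$ points if $r=1$, and it is a smooth simple closed curve if $r=2$. For each $x\in C$, choose $t(x)\in\mathbb R^r$ with $x_l=|x_l|e^{\mathrm it_l(x)}$, and put $\chi(x)=\langle\nu,t(x)\rangle$. With $\gamma=m^{-2}$, define

$$Tx=L(\chi(x)+\gamma).$$

A fixed point would give $\gamma\equiv0\pmod{2\pi}$, so there is none. Moving $t$ in the direction of $\nu$ shows that

$$\mathscr H(L(s),L(s'))\le[s-s']/\|\nu\|.\tag{17}$$

Let $\varepsilon=\pi/\|\nu\|\le\pi/2$. For $\rho\ge0$ and $|\psi|\le\pi$, we have

$$|\rho-e^{\mathrm i\psi}|\ge\sin\left(\min\{|\psi|,\varepsilon\}\right)\ge\frac{\sin\varepsilon}{\varepsilon}\min\{|\psi|,\varepsilon\}.$$

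Every point of $L(s)$ has arguments $t(x)+\phi$, where $\phi\in[-\pi,\pi]^r$ and $\|\phi\|\ge[s-\chi(x)]/\|\nu\|$. The last quantity is at most $\varepsilon$, and $\sum_l\min\{|\phi_l|,\varepsilon\}^2\ge\min\{\|\phi\|,\varepsilon\}^2$. Hence

$$d(x,L(s))\ge\frac{\sin\varepsilon}{\varepsilon}\cdot\frac{[s-\chi(x)]}{\|\nu\|}.\tag{18}$$

For $s\in[0,\pi]$, the sum $[s+\gamma]+[s-\gamma]$ is at least $2s$ if $s+\gamma\le\pi$, and it equals $2(\pi-\gamma)$ otherwise. By symmetry and periodicity,

$$[s+\gamma]^2+[s-\gamma]^2\ge2(1-\gamma/\pi)^2[s]^2,\quad\forall s\in\mathbb R.\tag{19}$$

Take $s=\chi(x)-\chi(y)$ in (19). By (17) and (18), inequality (2) holds with the constant

$$\frac12\left(\frac{\varepsilon}{(1-\gamma/\pi)\sin\varepsilon}\right)^2=\frac12+O(m^{-2}).$$

The second example separates convex-valued mappings from single-valued ones.

**Example 2.** *For every integer $n\ge16$, an $n$-dimensional polytope admits a fixed-point-free $k$-nonspreading mapping with compact convex values and $k=\frac{46}{49}+\frac1{n+1}<1$.*

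Let $N=n+1$, and let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$. Let $Q$ be the orthogonal projection onto $V=\{x:\sum_lx_l=0\}$. Put

$$C=\Big\{x\in V:\max_lx_l-\min_lx_l\le20\Big\},\qquad Y_i=\Big\{u\in[0,\infty)^N:u_i=0,\ \sum_lu_l\le\tfrac16\Big\}.$$

For $x\in C$, let $i(x)$ be the first index of a smallest coordinate of $x$, and define

$$Tx=C\cap\left(x+Q(e_{i(x)}+Y_{i(x)})\right).$$

The projection $Q$ preserves differences of coordinates, so $x+Qe_{i(x)}\in Tx$. Thus $Tx\in KC(C)$. No vector of $e_i+Y_i$ has all its coordinates equal, so $T$ has no fixed point.

To check (2), let $x,y\in C$, $w=x-y$, $i=i(x)$, and $j=i(y)$. Every vector of $e_l+Y_l$ has norm less than $1.1$. If $\|w\|\ge12$, then (2) follows from

$$(\|w\|+2.2)^2\le1.8\,(\|w\|-1.1)^2\le2k(\|w\|-1.1)^2.$$

Now assume that $\|w\|<12$. Put $g=e_j+\frac16e_i$ if $i\ne j$, and $g=e_j$ if $i=j$. Since $y_i-y_j\le w_j-w_i<17$, all coordinates of $y+g$ lie in $[y_j,y_j+20]$. Hence $y+Qg\in Ty$.

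Choose $a=e_i+u$ and $b=e_j+v$, with $u\in Y_i$ and $v\in Y_j$, so that $d(y,Tx)=\|w+Qa\|$ and $d(x,Ty)=\|w-Qb\|$. Since $x$ and $y$ can be interchanged, it suffices to prove that

$$\|w+Q(f-g)\|^2\le k\left(\|w+Qa\|^2+\|w-Qb\|^2\right)\tag{20}$$

for every $f=e_i+s$ with $s\in Y_i$. Put

$$\xi=w+\tfrac12Q(a-b),\qquad U=2(f-g)-a+b,\qquad W=a+b.$$

The right side of (20) equals $2k\|\xi\|^2+\frac k2\|QW\|^2$. The left side is

$$\left\|\xi+\tfrac12QU\right\|^2\le2k\|\xi\|^2+\frac{k}{2(2k-1)}\|QU\|^2.$$

So it is enough to show that

$$\|U\|^2\le(2k-1)\|QW\|^2=\Big(\frac{43}{49}+\frac2N\Big)\|QW\|^2.\tag{21}$$

As $0\le\sum_lW_l\le7/3$, we have $\|QW\|^2\ge\|W\|^2-49/(9N)$. If $i=j$, then $\|U\|=\|2s-u+v\|\le2/3$ and $\|QW\|^2>3$, which gives (21).

If $i\ne j$, then $U=\frac23e_i-e_j+2s-u+v$. Comparing coordinates, we get

$$U_i^2\le W_i^2-\tfrac59,\qquad U_j^2\le W_j^2,\qquad U_l^2\le W_l^2+4s_l(s_l+v_l)\quad(l\ne i,j).$$

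Since $\sum_l4s_l(s_l+v_l)\le2/9$, it follows that $\|U\|^2\le\|W\|^2-1/3$. Moreover, $\|a\|^2,\|b\|^2\le37/36$ and

$$\langle a,b\rangle=v_i+u_j+\sum_{l\ne i,j}u_lv_l\le v_i+\sum_lu_l\le\tfrac13,$$

so $\|QW\|^2\le\|W\|^2\le49/18$. For $N\ge17$, the number $\sigma=\frac13-\frac{49}{9N}$ is positive. Therefore,

$$\|U\|^2\le\|QW\|^2-\sigma\le\Big(1-\frac{18}{49}\sigma\Big)\|QW\|^2,$$

which is (21).

**Example 3.** *The interval $[0,1/2]$ admits a fixed-point-free single-valued $1$-nonspreading mapping.*

Let $T0=1/2$ and $Tx=x-x^2$ for $x>0$. We have

$$(Tx-y)^2+(x-Ty)^2-(Tx-Ty)^2=(x-y)^2+2(Tx-x)(Ty-y).$$

The right side is nonnegative if $x,y>0$ or $x=y=0$, and it vanishes if exactly one of $x,y$ is zero.

**Example 4.** *Every noncompact closed convex set $C$ admits a fixed-point-free single-valued $k$-nonspreading mapping for each $k>1/2$.*

By Lemma 7, there is a fixed-point-free $\ell$-Lipschitz mapping $f:C\to C$. For small $t>0$, put $Tx=(1-t)x+tf(x)$ and $\tau=t(1+\ell)<2$. Then $T$ has no fixed point, $\|Tx-Ty\|\le(1+\tau)\|x-y\|$, and

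$$\|Tx-y\|^2+\|x-Ty\|^2\ge\tfrac12\|Tx-Ty+x-y\|^2\ge\tfrac12(2-\tau)^2\|x-y\|^2.$$

So (2) holds with the constant $2(1+\tau)^2/(2-\tau)^2$, which tends to $1/2$ as $t\to0$.

We now combine the lower and upper bounds.

**Theorem 10.** *Let $C$ be a closed convex subset of a real Hilbert space with more than one point.*

(a) *If $C$ is not compact, then $k_{\rm s}(C)=k_{\rm cv}(C)=k_{\rm cp}(C)=1/2$.*

(b) *If $C$ is compact, then $k_{\rm s}(C)=1$. Moreover, $k_{\rm cp}(C)=1$ if $\dim C=1$, and $k_{\rm cp}(C)=1/2$ if $\dim C\ge2$.*

(c) *If $C$ is compact of dimension $n\in\{1,2,\dots,\infty\}$, then $k_{\rm cv}(C)=\kappa_n$ depends only on $n$. These numbers satisfy $1=\kappa_1=\kappa_2\ge\kappa_3\ge\cdots$ and (3).*

*Proof.* Part (a) follows from (5), Theorem 9(e), and Example 4. Part (b) follows from (5), Theorem 9(a), (b), and (d), Examples 1 and 3, and Remark 1.

For (c), Remark 1 shows that $\kappa_n$ is well defined and nonincreasing for finite $n$. Theorem 9(c) and Example 3 give $\kappa_1=\kappa_2=1$. Put $\kappa=\inf_{n<\infty}\kappa_n$. By Theorem 8 and Example 2,

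$$\kappa_{16}<1,\qquad\frac12+10^{-6}\le\kappa\le\frac{46}{49}.$$

It remains to show that $k_{\rm cv}(C)=\kappa$ when $C$ is compact and infinite-dimensional. Remark 1 gives $k_{\rm cv}(C)\le\kappa$. Suppose that some $k$-nonspreading $T:C\to KC(C)$ with $k<\kappa$ has no fixed point.

The function $(d(y,K)^2+d(x,L)^2)^{1/2}$ does not vanish on $\Gamma\times\Gamma$. Indeed, at a zero, (6) would give $x\in L=K$, and Lemma 2 would give a fixed point. By compactness, this function has a minimum $\rho>0$.

For $0<\varepsilon<\rho/2$, choose a polytope $C'\subset C$ of positive dimension with $\mathscr H(C',C)\le\varepsilon$. Define $T':C'\to KC(C')$ by $T'x=\operatorname{co}P_{C'}(Tx)$. Since $Tx$ is convex, $\mathscr H(T'x,Tx)\le\varepsilon$. For $x,y\in C'$, let $D=(d(y,Tx)^2+d(x,Ty)^2)^{1/2}\ge\rho$. Then

$$\mathscr H(T'x,T'y)\le\sqrt k\,D+2\varepsilon,\qquad\left(d(y,T'x)^2+d(x,T'y)^2\right)^{1/2}\ge D-2\varepsilon>0.$$

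Taking $y=x$ shows that $T'$ has no fixed point. The same inequalities show that $T'$ is $k'$-nonspreading with

$$k'=\left(\frac{\sqrt k\,\rho+2\varepsilon}{\rho-2\varepsilon}\right)^2.$$

For small $\varepsilon$, we have $k'<\kappa\le k_{\rm cv}(C')$, a contradiction. □

*Remark 11.* The numerical bounds for $\kappa_\infty$ have not been optimized. The least dimension in which $\kappa_n<1$ also remains open; by Theorem 10, it lies between $3$ and $16$. Our results concern existence, and they do not assert that the algorithm of [6] converges to a solution when $k>1/2$.
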